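# The computational complexity of the likelihood of count-valued trawl processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integer-valued trawl processes are usually estimated by moments or composite likelihoods, because their full likelihood is regarded as intractable. We make this precise in terms of worst-case complexity. We consider Lévy seeds with jump sizes $1,\dots,J$, where $J\le\infty$, and superposition trawls whose mixing measure is finitely supported or has an absolutely continuous part. Under mild moment and computability conditions, every fixed model obeys a dichotomy. Evaluating its likelihood function to a requested number of digits, at arbitrary observation times, takes polynomial time if $J<\infty$ and the mixing measure is finitely supported. Otherwise it is #P-hard. Of the six models of Bennedsen, Lunde, Shephard and Veraart, all but the Poisson-Exponential model remain #P-hard for equidistant observations. Approximation separates their two marginal distributions. The Poisson models admit a polynomial-time randomized approximation scheme. For the three Negative Binomial models, at every efficiently computable parameter value, it is NP-hard to approximate the log-likelihood per observation, or the logarithmic score of the full-history forecast, within any additive constant.

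## 1 Introduction

This paper studies the cost of computing the full likelihood of an integer-valued trawl (IVT) process. These processes, due to Barndorff-Nielsen et al. (2014), combine an infinitely divisible marginal law with a separately chosen autocorrelation function. Their statistical theory is largely a response to the difficulty of the likelihood. Shephard and Yang (2016) give a filter for the exponential trawl. Bennedsen et al. (2023) regard its general version as infeasible, and develop pairwise likelihoods and pairwise forecasts instead. The same concern motivates Leonte and Veraart (2023) and Leonte et al. (2025) in the real-valued case. The usual explanation is that the process is not Markovian. That does not exclude a fast algorithm, and we know of no lower bound for any of the six models of Bennedsen et al. (2023).

The likelihood sums over the ways of matching increases of the process with later decreases, so it is related to a permanent. Permanents are #P-hard in general (Valiant, 1979), but can be easy for structured matrices, such as those of bounded rank (Barvinok, 1996). In a fixed trawl model all entries come from one function, and an $r\times r$ matrix is described by only $2r$ time points. The closest earlier result is due to Liu and Meng (2026). Settling a problem left open by Dyer et al. (2017), they prove #P-completeness for monotone zero-one matrices. Such matrices arise from a triangular trawl set, where the edge of the support creates a pattern of zeros. Superposition trawls have strictly positive, analytic kernels, so no such pattern is available.

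We make three contributions, all for non-negative seeds and under the assumptions of Section 2. First, we prove a dichotomy for high-precision evaluation at arbitrary observation times (Theorem 3.1). The problem is polynomial for finite superpositions with bounded jumps, and #P-hard in the remaining cases. Second, we prove hardness on a fixed equidistant grid for the Gamma and inverse Gaussian trawls, and for finite superpositions with unbounded jumps (Theorem 3.2). Third, we show that the Negative Binomial likelihoods are NP-hard to approximate even within an exponential factor (Theorem 3.3). This includes the model that Bennedsen et al. (2023) select for their bid-ask spread data. In contrast, the Poisson likelihood can be approximated with the algorithm of Jerrum et al. (2004).

The main device is a block of $j$ arrivals followed at once by $j$ departures. Its normalized effect is polynomial in $j$, and at $j=-1$ it becomes a projection. By moving the times of such projections we can steer the effective matrix throughout a small open set of general matrices. For equidistant data the times cannot be moved continuously, and we use analytic continuation instead. The operator description of permanents is familiar from linear optics (Aaronson, 2011). Recovering a permanent by interpolation along a line of matrices is an idea of Lipton (1991), used over the complex numbers by Aaronson and Arkhipov (2013).

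Section 2 describes the models and their likelihood. Section 3 states the main results, Section 4 draws the consequences for forecasting, and Section 5 concludes. Proofs are collected in the Appendix.

## 2 Count-valued trawl processes

Let $L$ be a homogeneous compound Poisson Lévy basis on $[0,1]\times\mathbb R$, with Lévy measure $\eta$ on the positive integers. For a trawl function $d$, set
$$
X_t=L(A_t),\qquad A_t=\{(x,s):s\le t,\ 0\le x<d(s-t)\}.
$$
We call a real number *efficiently computable* if it can be approximated within $2^{-b}$ in time polynomial in $b$. For a function, the time may also depend polynomially on the magnitude and bit length of its rational argument.

### 2.1 The marginal distribution

**Assumption 2.1.** We have $\eta(y)=mp^y\eta_0(y)$ for $y\ge1$. The $\eta_0(y)$ are bounded non-negative rationals, computable in time polynomial in $y$. They are positive exactly when $y\le J$, where $1\le J\le\infty$. The parameter $(m,p)$ lies in a fixed compact rectangle $\Theta\subset(0,\infty)\times(0,1)$ with non-empty interior.

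**Example 2.1.** Taking $J=1$ and $\eta_0(1)=1$ gives the Poisson seed with intensity $mp$. Taking $\eta_0(y)=1/y$ gives the Negative Binomial (NB) seed $\mathrm{NB}(m,p)$.

### 2.2 The correlation structure

For a superposition trawl $d(s)=\int e^{\lambda s}\pi(d\lambda)$, write
$$
a(h)=\mathrm{Leb}(A_0\cap A_h)=\int\lambda^{-1}e^{-\lambda h}\pi(d\lambda),\qquad g(h)=a''(h)=\int\lambda e^{-\lambda h}\pi(d\lambda).
$$
The autocorrelation function is $a(h)/a(0)$.

**Assumption 2.2.** The probability measure $\pi$ on $(0,\infty)$ satisfies $\int(\lambda^{-1}+\lambda^3)\pi(d\lambda)<\infty$, and $a$ is efficiently computable. Moreover, one of the following holds:

- **(F)** $\pi$ is finitely supported, with efficiently computable atoms and masses;
- **(C)** $\pi$ has a non-zero absolutely continuous part.

Under this assumption $g$, $g'$ and $g''$ are bounded on $[0,\infty)$, and $g$ is efficiently computable by finite differences.

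**Example 2.2.** Fix positive, efficiently computable parameters. The Exponential trawl, with $a(h)\propto e^{-\lambda h}$, satisfies (F). The Gamma trawl, with $a(h)\propto(1+h/\alpha)^{-H}$, satisfies (C). So does the inverse Gaussian (IG) trawl, with $a(h)\propto\exp(-\delta\sqrt{\gamma^2+2h})$. Combining these with Example 2.1 gives the six models of Bennedsen et al. (2023).

### 2.3 The full likelihood

We observe counts $x_0,\dots,x_n$ at times $t_0<\dots<t_n$. Put $t_{-1}=-\infty$, $t_{n+1}=\infty$, $x_{-1}=x_{n+1}=0$ and $I_i=(t_{i-1},t_i]$.

A point of $L$ enters the trawl at some time $u$, leaves at some time $v>u$, and has a size $y$. These triples form a Poisson process with intensity $g(v-u)\,du\,dv\,\eta(y)$. For $0\le i<j\le n+1$, the points entering during $I_i$ and leaving during $I_j$ occupy a *slice* of area
$$
\ell_{ij}=\int_{I_i}\int_{I_j}g(v-u)\,dv\,du.
$$
Let $\Lambda=\sum_{i<j}\ell_{ij}$. If $t_i=i\Delta$ and $1\le i<j\le n$, then $\ell_{ij}=\ell(j-i)$, where
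$$
\ell(h)=a((h-1)\Delta)-2a(h\Delta)+a((h+1)\Delta).\tag{2.1}
$$

Since the slices are disjoint, the likelihood is
$$
\mathcal L(m,p;x)=e^{-\Lambda\sum_y\eta(y)}\sum_{(N_{ijy})}\ \prod_{i<j}\prod_y\frac{(mp^y\eta_0(y)\ell_{ij})^{N_{ijy}}}{N_{ijy}!}.\tag{2.2}
$$
The sum runs over non-negative integer arrays whose slice totals $z_{ij}=\sum_y yN_{ijy}$ satisfy
$$
\sum_{j>i}z_{ij}-\sum_{j<i}z_{ji}=x_i-x_{i-1},\qquad 0\le i\le n+1.\tag{2.3}
$$
Let $h_i$ be the smaller of the two sums in (2.3). It measures the arrivals and departures that cancel within $I_i$. With $R=\sum_i(x_i-x_{i-1})^+$, we have
$$
\sum_{i<j}z_{ij}=R+\sum_ih_i\le\sum_ix_i.\tag{2.4}
$$

## 3 Evaluation of the likelihood

Fix $\pi$, $\eta_0$ and $\Theta$. *Likelihood evaluation* is the following problem: given rational observation times, counts $x$, a rational $(m,p)\in\Theta$ and an integer $b$, compute $\mathcal L(m,p;x)$ within $2^{-b}$. The size of an instance is
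$$
n+\textstyle\sum_ix_i+\lceil t_n-t_0\rceil+b
$$
plus the bit length of the rational inputs. In particular, the counts are written in unary. Hardness refers to deterministic polynomial-time Turing reductions, so a polynomial algorithm for any of the hard problems below would imply P = NP.

### 3.1 Arbitrary observation times

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold. If $\pi$ is finitely supported and $J<\infty$, likelihood evaluation can be carried out in polynomial time. In all other cases it is #P-hard.*

The tractable models are weighted sums of finitely many independent Poisson-Exponential processes. Mixing any fixed positive amount of a density into $\pi$ makes the problem hard, whether the memory is short or long.

The main step concerns permanents of a single kernel. A *word* $W$ is a sequence of $r$ arrivals and $r$ departures in which no initial segment has more departures than arrivals. Given numbers $k_{ij}$, let $\operatorname{per}_W[k_{ij}]$ be the permanent of the matrix $(k_{ij}1_{\{i<j\}})$. Here $i$ ranges over the positions of the arrivals and $j$ over those of the departures.

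**Proposition 3.1.** *Let Assumption 2.2 hold with (C). Given a word $W$ and rational times $0\le\tau_1\le\dots\le\tau_{2r}$, it is #P-hard to compute $\operatorname{per}_W[g(\tau_j-\tau_i)]$ within $2^{-b}$, where $b$ and $\lceil\tau_{2r}\rceil$ are given in unary.*

**Remark 3.1.** Suppose that the whole path is observed, starts and ends at zero, and has unit jumps. The likelihood of its jump times is this permanent times an explicit factor. Ties can be separated by a tiny perturbation, because $g$ is Lipschitz. Under (C), the likelihood of a continuous record is therefore #P-hard even at one fixed rational $(m,p)$.

### 3.2 Equidistant observations

The proof of Proposition 3.1 stores information in the digits of the times. For the standard models, hardness persists without this freedom.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold, fix a rational $\Delta>0$, and require $t_i=i\Delta$. Likelihood evaluation is #P-hard in each of the following cases:*

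1. *$\pi$ is finitely supported and $J=\infty$;*
2. *the trawl is a Gamma or IG trawl from Example 2.2, even if all increments of the data belong to $\{-1,0,1\}$.*

### 3.3 Approximate evaluation

A few digits are enough for most statistical purposes. A *fully polynomial randomized approximation scheme* (FPRAS) returns the likelihood within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time polynomial in the size of the instance and $1/\varepsilon$. Jerrum et al. (2004) give an FPRAS for permanents of non-negative matrices, which has the following consequence.

**Proposition 3.2.** *Under Assumptions 2.1 and 2.2 with $J=1$, the likelihood has an FPRAS for arbitrary observation times.*

The Negative Binomial seed behaves differently.

**Theorem 3.3.** *Fix a rational $\Delta>0$, one of the three trawls in Example 2.2, and an $\mathrm{NB}(m,p)$ seed with efficiently computable $m>0$ and $p\in(0,1)$. For every constant $c>0$, it is NP-hard to approximate $\log\mathcal L(m,p;x)$ within $cn$ for observations at the times $t_i=i\Delta$. This holds with counts bounded by a polynomial in $n$.*

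Table 1 summarizes the results for the six models.

*Table 1: Worst-case complexity for equidistant observations.*

| Model | Evaluation to $b$ bits | Approximation |
|---|---|---|
| Poisson-Exponential | polynomial | polynomial |
| Poisson-IG, Poisson-Gamma | #P-hard | FPRAS |
| NB-Exponential, NB-IG, NB-Gamma | #P-hard | NP-hard within a factor $e^{cn}$ |

**Remark 3.2.** The hard data sets are constructed, and they are very improbable under the model. The theorems exclude algorithms that are both fast and accurate on all data, unless P = NP. They do not exclude algorithms that work on most samples from a correctly specified model.

## 4 Forecasting count-valued trawl processes

Bennedsen et al. (2023) forecast from the latest observation alone, and use the logarithmic score among their loss functions. Consider instead the full-history predictive probability
$$
\mathbb P(X_{t_n}=x_n\mid X_{t_0}=x_0,\dots,X_{t_{n-1}}=x_{n-1}).\tag{4.1}
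$$
It is well defined, since $\eta(1)>0$ gives every finite sequence of counts positive probability.

**Corollary 4.1.** *In the hard cases of Theorems 3.1 and 3.2, computing (4.1) within $2^{-b}$ is #P-hard. In the setting of Proposition 3.2, (4.1) has an FPRAS. In the setting of Theorem 3.3, it is NP-hard to approximate the logarithm of (4.1) within any fixed additive constant.*

## 5 Conclusion

Within the class considered here, high-precision likelihood evaluation at arbitrary times is polynomial for finite superpositions with bounded jumps, and #P-hard otherwise. For the six standard models, the same division holds on an equidistant grid. Among these six, the possibility of approximation depends on the marginal law alone.

We have not treated signed seeds, purely singular mixing measures with infinite support, or general mixing densities on an equidistant grid. We also leave open the approximation problem for $2\le J<\infty$ under (C).

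## References

Aaronson, S. (2011). A linear-optical proof that the permanent is #P-hard. *Proc. R. Soc. A* 467, 3393–3405.

Aaronson, S. and Arkhipov, A. (2013). The computational complexity of linear optics. *Theory Comput.* 9, 143–252.

Barndorff-Nielsen, O. E., Lunde, A., Shephard, N. and Veraart, A. E. D. (2014). Integer-valued trawl processes: a class of stationary infinitely divisible processes. *Scand. J. Stat.* 41, 693–724.

Barvinok, A. (1996). Two algorithmic results for the traveling salesman problem. *Math. Oper. Res.* 21, 65–84.

Bennedsen, M., Lunde, A., Shephard, N. and Veraart, A. E. D. (2023). Inference and forecasting for continuous-time integer-valued trawl processes. *J. Econometrics* 236, 105476. arXiv:2107.03674.

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Dagum, P. and Luby, M. (1992). Approximating the permanent of graphs with large factors. *Theoret. Comput. Sci.* 102, 283–305.

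Dyer, M., Jerrum, M. and Müller, H. (2017). On the switch Markov chain for perfect matchings. *J. ACM* 64, Article 12.

Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability*. Freeman.

Jerrum, M., Sinclair, A. and Vigoda, E. (2004). A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM* 51, 671–697.

Kaluza, T. (1928). Über die Koeffizienten reziproker Potenzreihen. *Math. Z.* 28, 161–170.

Leonte, D., Huser, R. and Veraart, A. E. D. (2025). Simulation-based inference via telescoping ratio estimation for trawl processes. arXiv:2510.04042.

Leonte, D. and Veraart, A. E. D. (2023). Likelihood-based inference and forecasting for trawl processes: a stochastic optimization approach. arXiv:2308.16092.

Lipton, R. J. (1991). New directions in testing. In *Distributed Computing and Cryptography*, AMS, 191–202.

Liu, C. and Meng, B. (2026). Hidden circuits and exact counting in ordered graphs. arXiv:2609.18132.

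Petrank, E. (1994). The hardness of approximation: gap location. *Comput. Complexity* 4, 133–157.

Shephard, N. and Yang, J. J. (2016). Likelihood inference for exponential-trawl processes. In *The Fascination of Probability, Statistics and their Applications*, Springer. arXiv:1501.00925.

Valiant, L. G. (1979). The complexity of computing the permanent. *Theoret. Comput. Sci.* 8, 189–201.

Walsh, J. L. (1935). *Interpolation and Approximation by Rational Functions in the Complex Domain*. AMS.

## A Mathematical proofs

Throughout, "poly" denotes a polynomial in the size of the instance being reduced. It may depend on the fixed model. To *compute* a number means to approximate it within $2^{-b}$ in polynomial time, using the oracle under discussion.

We use two elementary facts about precision. Interpolation of polynomial degree, at nodes of size $2^{\rm poly}$ and separation $2^{-\rm poly}$, magnifies errors by at most $2^{\rm poly}$. The permanent of a matrix of polynomial order with entries of size $2^{\rm poly}$ has the same property. Such losses are absorbed by requesting polynomially many further bits.

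### A.1 Preliminaries

**Lemma A.1.** *With an oracle for likelihood evaluation, we can compute every coefficient of the sum in (2.2), viewed as a polynomial in $(m,p)$. Suppose that $x_0=x_n=0$ and that the non-zero increments are $r$ steps $+1$ and $r$ steps $-1$. Then the coefficient of $m^rp^r$ is*
$$
\eta_0(1)^r\operatorname{per}\big(\ell_{ij}1_{\{i<j\}}\big),
$$
*with rows indexed by the up-steps and columns by the down-steps.*

*Proof.* By (2.4), the polynomial has degree at most $\sum_ix_i$ in each variable. The exponential factor in (2.2) is computable and at least $2^{-\rm poly}$. Divide by it and interpolate on a rational grid in $\Theta$.

The exponent of $p$ in a term is $R+\sum_ih_i$. In the second assertion $R=r$, so the relevant terms have all $h_i=0$. By (2.3), they are the matchings of up-steps with later down-steps by points of size one. ∎

Let each arrival $i$ of a word act on polynomials by multiplication with a linear form $v_i$. Let each departure $j$ act by a directional derivative $D_j$. By Leibniz's rule, applying these operators in order to the constant $1$ gives
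$$
\operatorname{per}_W[D_jv_i].\tag{A.1}
$$
If linear substitutions of the variables are inserted between the letters, the same formula holds with $v_i$ replaced by its image under the substitutions between positions $i$ and $j$.

**Lemma A.2.** *Let $y$ be a linear form and $D$ a directional derivative with $Dy=1$. On polynomials of degree at most $k$, the operator*
$$
E(j):f\mapsto D^j(y^jf)/j!
$$
*does not increase the degree, and is a polynomial in $j$ of degree at most $k$. For complex $j$, it multiplies $y^hf_0$, where $Df_0=0$, by $\prod_{l=1}^h(1+j/l)$. In particular, $E(-1)$ is the substitution that replaces each linear form $v$ by $v-(Dv)y$.*

*Proof.* Choose as coordinates $y$ and a basis of the linear forms annihilated by $D$. Then $D=\partial/\partial y$, and $D^jy^{j+h}/j!=\binom{j+h}{h}y^h$. At $j=-1$ the multiplier is $1_{\{h=0\}}$, so $E(-1)$ sets $y=0$ and fixes the other coordinates. ∎

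### A.2 Proof of Proposition 3.1

We compute the permanent of an arbitrary $k\times k$ zero-one matrix $\mathsf A$. This is #P-hard by Valiant (1979). After multiplying $g$ by a constant, we may assume that
$$
g(h)=\int e^{-\lambda h}\mu(d\lambda)
$$
for a probability measure $\mu$. Inner products and norms are those of $L^2(\mu)$. Write $q=e^{-\lambda}$, let $U_h$ be multiplication by $e^{-\lambda h}$, and put $\Pi v=v-\langle1,v\rangle$.

*Step 1: inserting projections.* Let an arrival at time $s$ multiply by a variable $y_s$, and let a departure at time $t$ apply
$$
D_t=\sum_{s\le t}g(t-s)\,\partial/\partial y_s.
$$
Then (A.1) is the permanent supplied by the oracle.

Take a word with $k$ arrivals and $k$ departures. Insert $B$ blocks, each consisting of $j$ arrivals followed by $j$ departures at a common time. Between blocks the polynomial has degree at most $k$. By Lemma A.2, the permanent divided by $(j!)^B$ is a polynomial in $j$ of degree at most $Bk$. We compute it at $j=0,\dots,Bk$ and interpolate to $j=-1$.

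At the current time $t$, represent $y_s$ by the function $e^{-\lambda(t-s)}$. The passage of time then acts by $U_h$, a departure integrates against $\mu$, and a block with $j=-1$ acts by $\Pi$. We can therefore compute $\operatorname{per}G$, where
$$
G_{ij}=\big\langle1,\ U_{t_j-\sigma_h}\Pi\,U_{\sigma_h-\sigma_{h-1}}\Pi\cdots\Pi\,U_{\sigma_1-s_i}1\big\rangle.\tag{A.2}
$$
In this proof, $s_i$ and $t_j$ denote the arrival and departure times, and all $k$ arrivals precede all $k$ departures. The times $\sigma_1\le\dots\le\sigma_h$ are those of the projections between $s_i$ and $t_j$.

*Step 2: the configuration and its derivative.* Let $N=k(k+2)$, and place a projection at each of the times $1,\dots,N$. For $1\le i,j,l\le k$, place

- arrival $i$ at $s_i=(i-1)(k+1)$, after any projection at that time;
- departure $j$ at $t_j=k(k+1)+j$, before the projection at that time;
- an additional projection at $s_i+l+u_{il}$, where $u_{il}\in[0,1/2]$.

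This defines a map $u\mapsto G(u)$ from $k^2$ variables to $k^2$ entries. At $u=0$ the additional projections have no effect, since $\Pi^2=\Pi$. Define
$$
P_0=1,\qquad f_h=\langle q,P_{h-1}\rangle,\qquad P_h=\Pi(qP_{h-1})=q^h-f_1q^{h-1}-\dots-f_h.
$$
Then $\|P_h\|\le1$, $|f_h|\le1$ and $G_{ij}(0)=f_{t_j-s_i}$.

A unit interval containing an additional projection at offset $u$ acts by
$$
U_{1-u}\Pi U_uv=qv-\langle e^{-\lambda u},v\rangle e^{-\lambda(1-u)}.
$$
If $\langle1,v\rangle=0$, the right derivative of this expression at $u=0$ is $\langle\lambda,v\rangle q$. Consequently,
$$
\frac{\partial G_{i'j}}{\partial u_{il}}(0)=
\begin{cases}
\langle\lambda,P_{s_i+l-s_{i'}}\rangle\,f_{t_j-s_i-l},&i'\le i,\\
0,&i'>i.
\end{cases}
$$
The Jacobian is block triangular, with bounded entries. Its $i$th diagonal block is
$$
\big(f_{t_j-s_i-l}\big)_{j,l}\ \operatorname{diag}\big(\langle\lambda,P_l\rangle\big)_l.\tag{A.3}
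$$
After reversing its columns, the first factor is a Hankel matrix $(f_{h+j+l})_{0\le j,l<k}$ with $2\le h\le N$.

*Step 3: quantitative invertibility.* We first show that all $f_h$ are positive, a fact that goes back to Kaluza (1928). Clearly $f_1>0$. If $f_1,\dots,f_h>0$, then $P_h(q)/q^h$ is strictly increasing for $q>0$. As $P_h$ has mean zero and $\mu$ is not a point mass, $P_h$ changes sign at a single $q_h\in(0,1)$. Hence
$$
f_{h+1}=\int(q-q_h)P_h\,d\mu>0.
$$
Since $|\log q-\log q_h|\ge|q-q_h|$ on $(0,1]$, we also get
$$
-\langle\lambda,P_h\rangle=\int(\log q-\log q_h)P_h\,d\mu\ge f_{h+1}.\tag{A.4}
$$

Next, there is a constant $C$ such that every real polynomial $v(q)=\sum_{l=0}^kv_lq^l$ satisfies
$$
\int qv^2\,d\mu\ge C^{-k}\sum_lv_l^2.\tag{A.5}
$$
Indeed, by (C), the image of $q\,d\mu$ under $\lambda\mapsto q$ dominates a positive multiple of Lebesgue measure on some $E\subset[0,1]$ with $|E|>0$. On a subset $E'$ of measure at least $|E|/2$, we have $v^2\le2|E|^{-1}\int_Ev^2\,dq$. Remez's inequality (Borwein and Erdélyi, 1995, Section 5.1) gives
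$$
\sup_{[0,1]}|v|\le(4/|E'|)^k\sup_{E'}|v|.
$$
Lagrange interpolation at $0,1/k,\dots,1$ bounds each $|v_l|$ by $e^{O(k)}\sup_{[0,1]}|v|$. This proves (A.5).

The operator $S=\Pi U_1\Pi$ is self-adjoint, with $0\le S\le I$. Moreover,
$$
P_{l+1}=S^lP_1,\qquad f_h=\langle P_1,S^{h-2}P_1\rangle\quad(h\ge2).
$$
For a unit vector $c\in\mathbb R^k$, put $v=\sum_{l=0}^{k-1}c_lP_{l+1}$. Then $\|v\|^2\le k$. The coefficients of $q,\dots,q^k$ in $v$ arise from $c$ through a triangular matrix with unit diagonal and entries bounded by one. Its inverse has norm at most $2^k$. By (A.5),
$$
\langle v,Sv\rangle=\int qv^2\,d\mu\ge(4C)^{-k}.
$$
For $2\le h\le N$, Jensen's inequality for the spectral measure of $S$ now yields
$$
\sum_{j,l}c_jc_lf_{h+j+l}=\langle v,S^{h-2}v\rangle\ge\langle v,S^Nv\rangle\ge\frac{\langle v,Sv\rangle^N}{\|v\|^{2N-2}}\ge2^{-\rm poly}.
$$
Thus all eigenvalues of the Hankel matrices are at least $2^{-\rm poly}$, and so are $f_2,\dots,f_N$. By (A.3) and (A.4), $|\det G'(0)|\ge2^{-\rm poly}$. Cramer's rule gives $\|G'(0)^{-1}\|\le2^{\rm poly}$.

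*Step 4: steering the matrix.* Expanding the projections in (A.2) writes each entry as a signed sum of at most $2^{N+k^2}$ products of values of $g$. The first and second derivatives of $G$ are therefore bounded by $2^{\rm poly}$. The entries can be computed without the oracle, by applying the substitutions of Lemma A.2 one at a time to a linear form.

We may thus choose a rational approximation $\mathsf M$ to $G'(0)$ and a number $\rho=2^{-\rm poly}$ such that
$$
\|I-\mathsf M^{-1}G'(u)\|_\infty\le1/4\qquad\text{on }[0,2\rho]^{k^2}.
$$
Let $u^0$ be the centre of this cube. Choose $\epsilon=2^{-\rm poly}$ with $k\epsilon\|\mathsf M^{-1}\mathsf A\|_\infty\le\rho/2$, regarding $\mathsf A$ as a vector. For $h=0,\dots,k$, the map
$$
u\mapsto u-\mathsf M^{-1}\big(G(u)-G(u^0)-h\epsilon\mathsf A\big)
$$
contracts distances by a factor of at most $1/4$. It maps the cube into the concentric cube of radius $3\rho/4$. Iteration with rounding therefore finds, in polynomial time, a rational $u$ for which $G(u)$ is within $2^{-b}$ of $G(u^0)+h\epsilon\mathsf A$.

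By Step 1, we can compute $\operatorname{per}(G(u^0)+h\epsilon\mathsf A)$ for $h=0,\dots,k$. The $k$th finite difference in $h$ equals $k!\,\epsilon^k\operatorname{per}\mathsf A$. Division and rounding recover $\operatorname{per}\mathsf A$. ∎

### A.3 Proofs of Theorem 3.2(1) and Theorem 3.1

We use a digit encoding of the kind found in Garey and Johnson (1979, Section 4.2). An instance of three-dimensional matching has three classes, each with elements labelled $1,\dots,k$, and $T$ triples containing one element from each class. We may assume that each element $e$ lies in $d_e\ge1$ triples. Define vectors in $\mathbb Z^8$ as follows, with unspecified coordinates zero.

- An element $e$ of class $l$ has $d_e$ *items*. Each has a $1$ in coordinate $l$ and the label of $e$ in coordinate $4+l$. One of them, called *active*, also has a $1$ in coordinate $8$.
- There are $T$ further items, called *fillers*, with a $1$ in coordinate $4$. Coordinate $8$ is $0$ for $k$ fillers and $3$ for the others.
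- A triple $(e_1,e_2,e_3)$ has the *bin* $(1,1,1,1,e_1,e_2,e_3,3)$.

Read these vectors as integers in base $3T^2+1$. The resulting sizes are $T^{O(1)}$, and no sum of items or of bins produces a carry. The $4T$ items and the $T$ bins have the same total size. A non-empty set of items and bins is *balanced* if its items and its bins have equal total size. A *packing* assigns every item to a bin and fills each bin exactly.

**Lemma A.3.** *Every packing puts four items in each bin. The number of packings is $k!(T-k)!\prod_e(d_e-1)!$ times the number of perfect matchings. If the items and bins can be partitioned into $T-s$ balanced sets, there are at least $k-2s$ disjoint triples.*

*Proof.* By the first four coordinates, a balanced set with $h$ bins has $h$ fillers and $h$ items from each class. If $h=1$, coordinates $5$ to $7$ force the items to belong to the elements of the triple. Coordinate $8$ then forces either three active items and a filler with digit $0$, or three inactive items and a filler with digit $3$. Triples with active items are disjoint.

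A packing therefore determines a perfect matching. Conversely, given a perfect matching, we may permute the fillers of each kind and the inactive items of each element. This gives the count.

In a partition into $T-s$ balanced sets, at least $T-2s$ sets have one bin. They contain all but at most $2s$ fillers, hence at least $k-2s$ fillers with digit $0$. ∎

For integers $M,V\ge1$, define the data $x(M,V)$ as follows. Start at $x_0=0$. At steps $1,\dots,4T$, rise by $M$ times the item sizes. Stay constant for $V$ steps. Finally, fall by $M$ times the bin sizes, reaching zero at step $n=5T+V$.

*Proof of Theorem 3.2(1).* Counting perfect three-dimensional matchings is #P-hard: turn each edge $uv$ of a bipartite graph into a triple $(u,v,v')$, where $v'$ is a copy of $v$.

For the data $x(1,V)$, compute the coefficient of $m^{4T}p^R$ by Lemma A.1. By (2.4), its terms have no cancellations. They have $4T$ points, so each item is carried by one point. If item $i$ has size $r_i$, the coefficient equals
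$$
\sum_{\text{packings}}\ \prod_{i=1}^{4T}\eta_0(r_i)\,\ell(j(i)-i),
$$
where $j(i)$ is the step of the bin receiving item $i$.

By (F) and (2.1), $\ell(h)=cq^h(1+O(\vartheta^h))$ for efficiently computable $c>0$ and $q\in(0,1)$, and some $\vartheta\in(0,1)$. The product $\prod_i\eta_0(r_i)cq^{j(i)-i}$ is the same for all packings, because every bin receives four items. It is computable and at least $2^{-\rm poly}$. Dividing by it gives the number of packings, with relative error $O(T\vartheta^V)$. There are at most $T^{4T}$ packings. With $V=T^2$ and $T$ large, rounding gives their exact number, and Lemma A.3 applies. ∎

*Proof of Theorem 3.1.* Suppose that $\pi$ has $s$ atoms and $J<\infty$. Splitting the Poisson process of Section 2.3 by size and by atom gives
$$
X_t=\sum_{y=1}^J\sum_{l=1}^sy\,Y^{y,l}_t
$$
in law, where the $Y^{y,l}$ are independent stationary immigration-death chains. Their transitions are convolutions of binomial and Poisson laws. At most $(1+\max_ix_i)^{Js}$ states are compatible with an observation, so the forward recursion computes the likelihood in polynomial time.

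The case (F) with $J=\infty$ is Theorem 3.2(1).

Under (C), take an instance of Proposition 3.1 and a small rational $\epsilon>0$. Observe the process at both ends of each interval
$$
(\tau_l+2l\epsilon,\ \tau_l+(2l+1)\epsilon],\qquad l=1,\dots,2r.
$$
Let the data start at zero, change by $+1$ or $-1$ across this interval according to letter $l$, and have no other changes. The slice joining letters $i<j$ has area $\epsilon^2(g(\tau_j-\tau_i)+O(r\epsilon))$. With $\epsilon=2^{-\rm poly}$, Lemma A.1 computes the required permanent. ∎

### A.4 Proof of Theorem 3.2(2)

A *coloured word* has colours $c_l\in\{1,\dots,C\}$, with $C$ in unary. The colours are even for arrivals and odd for departures. Put
$$
e_{ij}=c_j-c_i,\qquad\operatorname{val}(W)=\operatorname{per}_W\big[1_{\{|e_{ij}|=1\}}\big].
$$
The next lemma is similar in kind to the theorem of Liu and Meng (2026). The pattern of zeros is different, and we give a direct proof.

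**Lemma A.4.** *Computing $\operatorname{val}(W)$ is #P-hard.*

*Proof.* Let an arrival of colour $2c$ multiply by $y_c$. Let a departure of colour $2c+1$ apply $D_c=\partial_c-\partial_{c+1}$, where $\partial_c=\partial/\partial y_c$. The non-zero entries in (A.1) are then $e_{ij}=\pm1$. Their sum along a perfect matching depends only on the colours. Hence (A.1) equals $\operatorname{val}(W)$ up to a known sign.

Counting perfect matchings in 3-regular bipartite graphs is #P-hard (Dagum and Luby, 1992). For such a graph, with sides $\mathcal U,\mathcal V$ of size $k$, consider
$$
\prod_{\text{edges }uv}(\partial_u-\partial_v)\ \prod_{u\in\mathcal U}y_u\prod_{v\in\mathcal V}y_v^2.\tag{A.6}
$$
In a non-zero term, each $u$ is differentiated once and each $v$ twice. The edges that differentiate their $\mathcal U$-end then form a perfect matching. So (A.6) is $2^k$ times the number of perfect matchings.

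Arrange the variables in a line. Up to sign, (A.6) is obtained from multiplications, the operators $D_c$ and $O(k^2)$ swaps of adjacent variables. At each swap, the polynomial has joint degree at most four in the two variables. It remains to simulate a swap on such polynomials.

For a number $z$, define $j_1,\dots,j_4\in\mathbb C$ by
$$
\prod_{l=1}^4(x+j_l)=zx^4+(1-z)(x-1)(x-2)(x-3)(x-4).
$$
Then $\prod_l(1+j_l/i)=z$ for $i=1,\dots,4$. Apply Lemma A.2 with $(y,D)=(y_c,D_c)$. On the polynomials in question, $\prod_lE(j_l)$ is the substitution $R_z$ that multiplies $y_c$ by $z$ and fixes $s=y_c+y_{c+1}$ and the remaining variables. The pair $(y_{c+1},-D_c)$ similarly gives $R'_z$, which multiplies $y_{c+1}$ by $z$ and fixes $s$. Applying $R_{1/2}$, $R'_{-1}$ and $R_2$ in turn sends
$$
y_c\mapsto y_c/2\mapsto s-y_c/2\mapsto s-y_c=y_{c+1}.
$$
This is the swap.

Every swap thus uses twelve blocks, with the same twelve algebraic values of $j$. Replace these values by variables. By Lemma A.2, the result is a polynomial of degree $O(k^3)$ in twelve variables. Its values at non-negative integers are values of coloured words, up to known signs and factorials. We interpolate, evaluate at the twelve algebraic numbers, and round. ∎

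The following lemma is a quantitative form of classical rational interpolation (Walsh, 1935).

**Lemma A.5.** *Let $Q\ge1$, and let $K$ be any integer exceeding a suitable fixed polynomial in $Q$ and $b$. In each case below, $\Phi(z)$ is within $2^{-b}$ of an explicit linear combination of the stated values, with coefficients of size $2^{{\rm poly}(K)}$.*

1. *$\Phi$ is holomorphic off $E=(-\infty,z_0]$, where $|z_0|\le1$, and $|\Phi(\cdot)|\le2^Q\max\{1,\operatorname{dist}(\cdot,E)^{-Q}\}$. The target satisfies $|z-z_0|\le Q$ and $\operatorname{dist}(z,E)\ge1/Q$. The values are $\Phi(K+1),\dots,\Phi(2K)$.*
2. *$\Phi$ is holomorphic near the closed right half-plane and bounded on it by $2^Q$. The target satisfies $|z|\le Q$ and $\operatorname{Re}z\ge1/Q$. The values are $\Phi(1+l/K)$, $l=1,\dots,K$.*

*Proof.* Let $\Psi$ be bounded on the closed right half-plane and holomorphic near it. For distinct positive nodes $w_l$, put $B(\zeta)=\prod_l(\zeta-w_l)/(\zeta+w_l)$. For $\operatorname{Re}w>0$, integrate
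$$
\Psi(\zeta)\,\frac{B(w)}{B(\zeta)}\,\frac{w+\bar w}{(\zeta-w)(\zeta+\bar w)}
$$
along the imaginary axis. There $|B|=1$, and the modulus of the last factor integrates to $2\pi$. Closing the contour to the right gives
$$
\left|\Psi(w)-\sum_l\frac{B(w)(w+\bar w)}{(w-w_l)B'(w_l)(w_l+\bar w)}\Psi(w_l)\right|\le|B(w)|\sup|\Psi|.
$$
Also,
$$
|B(w)|^2=\prod_l\left(1-\frac{4w_l\operatorname{Re}w}{|w+w_l|^2}\right)\le\exp\left(-4\operatorname{Re}w\sum_l\frac{w_l}{|w+w_l|^2}\right).
$$
In case 2, take $\Psi=\Phi$. The last sum is at least $K/(Q+2)^2$, which suffices.

In case 1, take $\epsilon=1/(4Q^2)$ and $\Psi(w)=\Phi(z_0+(w+\epsilon)^2)$. For $\operatorname{Re}w\ge0$ and $t\ge0$,
$$
|(w+\epsilon)^2+t|=|w+\epsilon+\mathrm i\sqrt t|\,|w+\epsilon-\mathrm i\sqrt t|\ge\epsilon^2.
$$
Hence $\sup|\Psi|\le2^Q\epsilon^{-2Q}$. The conditions on $z$ give $\operatorname{Re}\sqrt{z-z_0}\ge1/(2Q^{3/2})$, so the target $w=\sqrt{z-z_0}-\epsilon$ has $\operatorname{Re}w\ge\epsilon$. The nodes $w_l=\sqrt{K+l-z_0}-\epsilon$ are of order $\sqrt K$, so the last sum is of order $\sqrt K$. A polynomial $K$ again suffices.

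In both cases the nodes have inverse polynomial separation, which bounds the coefficients. ∎

*Proof of Theorem 3.2(2).* Rescale time so that $\Delta=1$, and drop a constant factor. Then $a(h)=\varphi(h+\alpha)$, where
$$
\varphi(z)=z^{-H}\qquad\text{or}\qquad\varphi(z)=e^{-\beta\sqrt z},
$$
with principal branches and efficiently computable $\alpha,\beta,H>0$. By (2.1), $\ell(h)=\psi(h+\alpha)$, where
$$
\psi(z)=\varphi(z-1)-2\varphi(z)+\varphi(z+1).
$$
The function $\psi$ is holomorphic off $(-\infty,1]$. In the IG case it is bounded by $4$. In the Gamma case it is bounded by $4\operatorname{dist}(z,(-\infty,1])^{-H}$.

Given a coloured word of length $N=2r$, define
$$
F(\tau,\kappa,\sigma)=\operatorname{per}_W\Big[\psi\big(\tau(j-i)+\kappa(e_{ij}+C)+\sigma+1+\alpha\big)\Big].
$$
Note that $j-i\ge1$ and $e_{ij}+C\ge1$. The bounds on $\psi$ therefore give the growth condition of Lemma A.5 in each application to $F$ below. We nest at most four applications, so the reduction remains polynomial.

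*Step 1: removing $\tau$.* Let $\kappa,\sigma\ge1$ and $\tau>2\kappa C+\sigma+1$ be integers of polynomial size. Put arrival $i$ at time $\tau i+\kappa c_i$, and departure $j$ at time $\tau j+\kappa(c_j+C)+\sigma+1$. These integer times increase strictly along the word. Hence Lemma A.1 computes $F(\tau,\kappa,\sigma)$ from equidistant data with increments in $\{-1,0,1\}$.

As a function of $\tau$, $F$ is holomorphic off $(-\infty,-1/N]$. By Lemma A.5(1), we can compute $F_0(\kappa,\sigma)=F(0,\kappa,\sigma)$ at positive integers of polynomial size.

*Step 2: the Gamma trawl.* The function $F_0(1,\cdot)$ is holomorphic off $(-\infty,0]$. Put $\zeta=\mathrm ie^{-w}/2$. For $w\in[1,2]$, Lemma A.5(1) lets us compute
$$
\Phi(w)=\zeta^{rH}F_0(1,\zeta-C-1-\alpha)=\operatorname{per}_W\big[\zeta^H\psi(e_{ij}+\zeta)\big].
$$
For an integer $h\ne0$, the function $\varphi(h+\zeta)$ extends holomorphically from the upper half of the unit disc to the whole disc. It is bounded by $2^H$ on $|\zeta|\le1/2$. For odd $e$ we therefore have
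$$
\zeta^H\psi(e+\zeta)=1_{\{|e|=1\}}+(\mathrm i/2)^He^{-Hw}\chi_e(\zeta),
$$
where $\chi_e$ is holomorphic in the disc and $|\chi_e|\le4\cdot2^H$ on $|\zeta|\le1/2$.

The right-hand side extends $\Phi$ to a neighbourhood of $\operatorname{Re}w\ge0$, with $|\Phi|\le r!\,5^r$ on that half-plane. For real $w$, each entry differs from $1_{\{|e_{ij}|=1\}}$ by at most $4e^{-Hw}$. Use Lemma A.5(2) to compute $\Phi$ at a large constant multiple of $N^2$. Rounding gives $\operatorname{val}(W)$.

*Step 3: the IG trawl.* Let $Y$ be a large constant multiple of $N^4$. We continue $F_0$ three times.

- For integer $\kappa\ge1$, Lemma A.5(1) in $\sigma$, with slit $(-\infty,0]$, reaches any $\sigma\in[1,2]$.
- For such $\sigma$, Lemma A.5(1) in $\kappa$, with the same slit, reaches $\kappa=\mathrm iY$.
- The function $F_0(\mathrm iY,\cdot)$ is holomorphic near $\operatorname{Re}\sigma\ge0$ and bounded there by $r!\,4^r$. Lemma A.5(2) reaches $\sigma=1-\mathrm iYC$.

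We have now computed $\operatorname{per}_W[\psi(2+\alpha+\mathrm iYe_{ij})]$. From $\psi(z)=\int_{-1}^1(1-|x|)\varphi''(z+x)\,dx$, we obtain
$$
|\psi(2+\alpha+\mathrm iy)|\sim\frac{\beta^2}{4|y|}e^{-\beta\sqrt{|y|/2}},\qquad|y|\to\infty.
$$
Write $\psi(2+\alpha\pm\mathrm iY)=\varrho\,\xi^{\pm1}$, where $|\xi|=1$ and $\varrho\ge2^{-\rm poly}$. Divide entry $(i,j)$ by $\varrho\,\xi^{c_j-c_i}$. This rescales rows and columns, so it changes the permanent by a known factor. The entries with $|e_{ij}|=1$ become one. Those with $|e_{ij}|\ge3$ become $O(e^{-c\sqrt Y})$ for some $c>0$. Rounding again gives $\operatorname{val}(W)$.

Lemma A.4 completes the proof in both cases. ∎

### A.5 Proofs of Proposition 3.2, Theorem 3.3 and Corollary 4.1

*Proof of Proposition 3.2.* Let $S=1+\sum_ix_i$ and $Q=\lceil4S^2/\varepsilon\rceil$, where $0<\varepsilon<1$. Form a square block matrix, indexed by $0\le i\le n+1$, in which block $i$ has
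$$
r_i=Q+(x_i-x_{i-1})^+\ \text{ rows},\qquad c_i=Q+(x_{i-1}-x_i)^+\ \text{ columns}.
$$
The entries of block $(i,j)$ equal $\eta(1)\ell_{ij}$ if $i<j$, $Q$ if $i=j$, and zero if $i>j$.

Group the terms of its permanent by the numbers $z_{ij}$ of entries chosen from each block. The off-diagonal numbers satisfy (2.3), and $z_{ii}=Q-h_i$. The permanent is therefore
$$
\left(\prod_i\frac{r_i!\,c_i!\,Q^Q}{Q!}\right)\sum_z\ \prod_{i<j}\frac{(\eta(1)\ell_{ij})^{z_{ij}}}{z_{ij}!}\ \prod_i\frac{Q!}{(Q-h_i)!\,Q^{h_i}}.
$$
By (2.4), every solution of (2.3) occurs, and the last product lies in $[1-S^2/Q,1]$. So the permanent gives (2.2), up to a known factor, with relative error at most $\varepsilon/4$.

Since $g(h)\ge ce^{-Ch}$ for some $c,C>0$, every $\ell_{ij}$ is at least $2^{-\rm poly}$. The entries can therefore be replaced by rationals with negligible relative error. Now apply the FPRAS of Jerrum et al. (2004). ∎

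*Proof of Theorem 3.3.* Petrank (1994) proves the following for some constants $B$ and $\epsilon_0>0$. Given a three-dimensional matching instance with each element in at most $B$ triples, it is NP-hard to distinguish between two cases:

- **(Yes)** there is a perfect matching;
- **(No)** every set of disjoint triples has fewer than $(1-\epsilon_0)k$ members.

Put $\epsilon=\epsilon_0/(2B)$. As $T\le Bk$, Lemma A.3 shows that in the No case every partition into balanced sets has fewer than $(1-\epsilon)T$ parts.

Use the data $x(M,V)$ with $M=T^K$ and $V=KT$, where the integer $K$ is a constant to be chosen. Then $n=(K+5)T$ and $\Lambda=O_K(T)$. Below, $C$ denotes constants that do not depend on $K$, and $T$ is large.

The slice totals are independent NB variables. With $a_{ij}=m\ell_{ij}$ and $\omega(a,z)=a(a+1)\cdots(a+z-1)/z!$, we have
$$
\mathcal L=(1-p)^{m\Lambda}\sum_z\prod_{i<j}\omega(a_{ij},z_{ij})\,p^{z_{ij}},
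$$
where the sum is over the solutions of (2.3). For $1\le z\le R$,
$$
\frac az\le\omega(a,z)=\frac az\prod_{l<z}\Big(1+\frac al\Big)\le\frac az(eR)^a,\qquad
\sum_{z=0}^R\omega(a,z)=\prod_{l=1}^R\Big(1+\frac al\Big)\le(eR)^a.\tag{A.7}
$$

*The Yes case.* Keep the single term given by a packing. Since $\ell$ is decreasing, (A.7) gives
$$
\mathcal L\ge p^R(1-p)^{m\Lambda}\,T^{-CT}\big(\ell(n)/M\big)^{4T}.\tag{A.8}
$$

*The No case.* Call a slice *long* if it joins an up-step to a down-step, and *short* otherwise. There are $4T^2$ long slices. They are disjoint subsets of one trawl set, so their $a_{ij}$ sum to at most $m\,a(0)$. Each has $a_{ij}\le m\ell(V)$ and $z_{ij}\le R$.

Let $\Sigma$ be the total of $z$ over the short slices. A short slice either ends at a step $j$ that is not a down-step, or starts at a step $i$ that is not an up-step. The total ending at such a $j$ is $h_j$, and the total starting at such an $i$ is $h_i$. Thus $\Sigma\le2\sum_ih_i$, and (2.4) gives
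$$
\mathcal L\le p^R\sum_zp^{\Sigma/4}\prod_{\text{long}}\omega(a_{ij},z_{ij})\prod_{\text{short}}\omega(a_{ij},z_{ij})\,p^{z_{ij}/4}.
$$
The unrestricted sum of the last product is at most $(1-p^{1/4})^{-m\Lambda}=e^{O_K(T)}$. By (A.7), the terms with $\Sigma\ge M/2$ therefore contribute at most $p^{R+M/8}e^{O_K(T)}$.

Now fix the short variables with $\Sigma<M/2$. Call a long slice *heavy* if $z_{ij}\ge M/(8T^2)$, and regard the heavy slices as edges on the $5T$ non-zero steps. All other slices together carry less than $M$. By (2.3), the sum of the increments in any connected component has absolute value less than $M$. This sum is a multiple of $M$, so it is zero. Every component is thus balanced, and there are fewer than $(1-\epsilon)T$ components.

It follows that the heavy graph contains a forest with $\lceil(4+\epsilon)T\rceil$ edges. There are at most $(4T^2)^{5T}$ choices of this forest. Given the variables outside it, (2.3) determines those on it, by successive removal of leaves. Bound each forest factor by
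$$
8T^2m\,\ell(V)M^{-1}(eR)^{a_{ij}},
$$
and sum the other long variables freely using (A.7). The powers of $eR$ multiply to at most $(eR)^{m\,a(0)}=T^{O_K(1)}$. Altogether,
$$
\mathcal L\le p^Re^{O_K(T)}\Big[T^{CT}\big(\ell(V)/M\big)^{(4+\epsilon)T}+p^{M/8}\Big].\tag{A.9}
$$

*Comparison.* For the Exponential, IG and Gamma trawls, $-\log\ell(h)$ is asymptotic to a positive multiple of $h$, $\sqrt h$ and $\log h$, respectively. Since $n/V=1+5/K$, we have $\ell(V)^{4+\epsilon}\le\ell(n)^4$ for a large fixed $K$ and all large $T$. The ratio of the bound in (A.8) to the first term of (A.9) is then at least
$$
T^{(\epsilon K-C)T}e^{-O_K(T)}.
$$
For $K\ge3$, its ratio to the second term is at least $\exp(c'T^K)$ for some $c'>0$, because the bound in (A.8) is $p^Re^{-O_K(T^2)}$.

Fix $K$ large enough that the two bounds differ by a factor of at least $T^T$ for all large $T$. For every constant $c$, this exceeds $e^{3cn}$ once $T$ is large. The logarithm of the bound in (A.8) is computable, so an approximation to $\log\mathcal L$ within $cn$ distinguishes the two cases. ∎

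*Proof of Corollary 4.1.* The likelihood is the product of the marginal probability of $x_0$ and $n$ probabilities of the form (4.1). The marginal probability is computable in polynomial time by the usual compound Poisson recursion. All factors lie in $[0,1]$, so approximations to (4.1) within $2^{-b}$, truncated to $[0,1]$, give the likelihood within $(n+1)2^{-b}$. This proves the first assertion. The second holds because (4.1) is a ratio of two likelihoods. Finally, approximations to the logarithm of (4.1) within $c$ give $\log\mathcal L$ within $cn+1$, and Theorem 3.3 applies. ∎
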